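# Network Coding for Computing: A Short Proof of the Min-Cut Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver in a directed acyclic network must compute, with zero error, the arithmetic sum of the messages of $s$ sources. Appuswamy, Franceschetti, Karamchandani, and Zeger proved that, for every $\epsilon>0$, there are networks whose computing capacity is only an $O(1/(\log s)^{1-\epsilon})$ fraction of the min-cut bound. We give a short, self-contained proof of this theorem, with the fraction $O(\log\log s/\log s)$ for every fixed alphabet size. The original compression argument is replaced by a single induction that needs only Bernoulli's inequality. The min-cut bound itself is known to fail for some other target functions. For completeness, we include a counterexample and a proof of the known correction, which leaves the bound unchanged for the arithmetic sum.

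## 1 Introduction

In network computing, a receiver wants a function of the source messages, and one asks how many values of that function it can obtain per use of the network. Appuswamy, Franceschetti, Karamchandani, and Zeger [1] compared this computing capacity with a min-cut that depends on the function. Two of their statements are central to the comparison.

The first [1, Theorem 2.1] asserts that the capacity never exceeds the min-cut. It cannot be proved at its stated generality: Huang, Tan, Yang, and Guang [8] disproved it and gave a corrected bound, which Guang, Yeung, Yang, and Li [6] later strengthened. The original bound does hold for the arithmetic sum.

The second [1, Theorem 4.7] says that, for the arithmetic sum, the min-cut can exceed the capacity by a factor of order $(\log s)^{1-\epsilon}$, where $s$ is the number of sources. This gap theorem has by far the longest proof in [1], and it is the theorem whose proof we simplify.

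The difficulty is to show that large sets $A_1,\dots,A_s\subseteq\{0,1\}^k$ have a large sumset
$$
A_1+\dots+A_s=\{a_1+\dots+a_s : a_i\in A_i\}\subseteq\mathbb Z^k .
$$
In [1] this takes an appendix of seven lemmas. The sets are compressed into down-sets, the compressions are shown not to enlarge the sumset, and a binomial tail estimate supplies vectors of large Hamming weight.

One could instead use the sharp inequality
$$
|A_1+\dots+A_s|\ \ge\ \bigl(|A_1|\cdots|A_s|\bigr)^{\log_2(s+1)/s}. \tag{1}
$$
It is due to Woodall [10] and Hajela and Seymour [7] for $s=2$, and to Landau, Logan, and Shepp [9] and Brown, Keane, Moran, and Pearce [3] in general. This route moves the work into a delicate inequality in $s$ real variables, which is proved by complex analysis in [9] and by an inductive argument in [3]. Becker, Ivanisvili, Krachun, and Madrid [2] prove it by reducing to one variable and applying Descartes' rule of signs. Gonçalves and Radchenko [5] recently obtained a generalization using mixed volumes.

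Our proof uses neither compressions nor (1). We describe it in Section 1.2, once the notation is in place.

### 1.1 Network model and definitions

We use the model of [1]. Logarithms have base $2$ unless another base is shown.

A *network* $\mathcal N$ is a finite directed acyclic multigraph with sources $\sigma_1,\dots,\sigma_s$ and a receiver $\rho$. The receiver is not a source and can be reached from every node. Fix an alphabet $\mathcal A=\{0,1,\dots,q-1\}$ with $q\ge2$, and a *target function* $f$ on $\mathcal A^s$ that depends on each of its arguments.

**Definition 1.1.** In a $(k,n)$ *code*, source $\sigma_i$ holds a message vector $x^{(i)}\in\mathcal A^k$, and each edge carries a vector in $\mathcal A^n$. That vector is a function of the vectors entering the tail of the edge and, if the tail is a source, of its message vector. The code is a *solution* if, for all messages, the vectors entering $\rho$ determine $f(x^{(1)}_j,\dots,x^{(s)}_j)$ for $j=1,\dots,k$. The *computing capacity* $\mathcal C_{\rm cod}(\mathcal N,f)$ is the supremum of $k/n$ over all solutions.

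**Definition 1.2.** For an edge set $C$, let $I_C$ be the set of indices $i$ such that every directed path from $\sigma_i$ to $\rho$ meets $C$. Call $C$ a *cut* if $I_C$ is nonempty. The *footprint size* $R_{C,f}$ is the number of distinct functions of the remaining arguments obtained from $f$ by fixing the arguments indexed by $I_C$. Set
$$
\text{min-cut}(\mathcal N,f)=\min_{\text{cuts }C}\ \frac{|C|}{\log_q R_{C,f}} .
$$

The *arithmetic sum* is $f(x)=x_1+\dots+x_s$, with addition in $\mathbb Z$. Its footprint size is
$$
R_{C,f}=(q-1)|I_C|+1\ \le\ q\,|I_C|. \tag{2}
$$

### 1.2 Contributions

Section 2 gives a small counterexample to the general min-cut bound (Example 2.1) and proves the correction of [8] (Theorem 2.2). Section 3, which is independent of Section 2, proves the gap theorem with explicit constants and for every alphabet size (Theorem 3.1). Section 4 concludes, and the Appendix proves the only lemma that we need (Lemma 5.1).

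That lemma is (1) with each $|A_i|$ multiplied by $(2/3)^k$. This discount costs only a constant factor in the capacity bound, and it makes an induction on $k$ immediate. When a set is split by its last coordinate, either both parts keep at least half of its discounted size, or one part keeps all of it.

The contribution is this proof. The networks and the pigeonhole reduction to sumsets come from [1]. For binary alphabets, the order $\log\log s/\log s$ can also be extracted from the estimates there, and our use of Bernoulli's inequality parallels [1, Lemma 7.6]. Splitting by a coordinate is the usual first step toward (1); see [2, Theorem 2.1]. Branching when both parts are large, and otherwise following the larger part, resembles rank arguments for decision trees [4].

## 2 Min-cut upper bound and its correction

The following example, in the spirit of [8, Example 1], shows that [1, Theorem 2.1] is false for general target functions.

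**Example 2.1.** Three binary sources each have one edge to a relay $v$, and the only other edges are $(v,\rho)$ and $(\sigma_3,\rho)$. Let $f(x_1,x_2,x_3)$ equal $x_1$ if $x_3=0$, and $x_2$ if $x_3=1$. The relay can compute $f$ and forward it, so $\mathcal C_{\rm cod}(\mathcal N,f)\ge1$. However, the cut $C=\{(v,\rho)\}$ has $I_C=\{1,2\}$ and $R_{C,f}=4$, so $\text{min-cut}(\mathcal N,f)\le1/2$.

The bound fails because a source can influence a cut without being separated by it. Let $J_C$ be the set of indices $i\notin I_C$ such that some directed path starting at $\sigma_i$ contains an edge of $C$. For assignments $a$ and $c$ to the arguments indexed by $I_C$ and $J_C$, write $f(a,c,\cdot)$ for the resulting function of the other arguments. Define
$$
W_{C,f}=\max_c\ \bigl|\{f(a,c,\cdot) : a\in\mathcal A^{I_C}\}\bigr| .
$$

**Theorem 2.2** (Huang, Tan, Yang, and Guang [8]). *If $\mathcal N$ is a network with target function $f$, then*
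$$
\mathcal C_{\rm cod}(\mathcal N,f)\le\min_{\text{cuts }C}\ \frac{|C|}{\log_q W_{C,f}} .
$$

*Proof.* Fix a $(k,n)$ solution, a cut $C$, and an assignment $c$ attaining $W_{C,f}$. Let $T$ consist of $W_{C,f}$ assignments $a$ whose functions $f(a,c,\cdot)$ are distinct. In each of the $k$ components, give the sources in $J_C$ the values $c$, and let the values of the sources in $I_C$ range over $T$. The other sources do not affect $C$, so the vectors on $C$ define a map $T^k\to\mathcal A^{n|C|}$. It suffices to show that this map is injective.

Suppose that distinct $a,b\in T^k$ have the same image. Fix the messages of the other sources so that $a$ and $b$ give different values of $f$ in some component. Let $U$ be the set of nodes, including $\rho$, that can reach $\rho$ without using $C$. No source indexed by $I_C$ lies in $U$, and every in-edge of a node of $U$ either belongs to $C$ or has its tail in $U$. By induction along a topological order, each node of $U$ receives the same vectors under $a$ as under $b$. Since $\rho\in U$, this is a contradiction. ∎

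For the arithmetic sum, $W_{C,f}=R_{C,f}$ for every cut, so $\text{min-cut}(\mathcal N,f)$ is a valid upper bound in that case.

## 3 On the gap between computing capacity and min-cut

For positive integers $s$ and $L$, the network $\mathcal N_{s,L}$ of [1] consists of sources $\sigma_1,\dots,\sigma_s$, a relay $\sigma_0$, and the receiver $\rho$. Each source has one *direct edge* to $\rho$ and $L$ parallel edges to $\sigma_0$. The relay has $L$ parallel edges to $\rho$.

The following theorem is the main result. Its proof uses Lemma 5.1 from the Appendix.

**Theorem 3.1.** *If $f$ is the arithmetic sum over $\{0,1,\dots,q-1\}$, then for all positive integers $s$ and $L$,*
$$
\text{min-cut}(\mathcal N_{s,L},f)\ \ge\ \frac{L}{\log(2L)} \tag{3}
$$
*and*
$$
\mathcal C_{\rm cod}(\mathcal N_{s,L},f)\ \le\ \frac{\log q}{\log(4/3)}\left(1+\frac{L}{\log(s+1)}\right). \tag{4}
$$
*In particular, if $q$ is fixed and $L=\lfloor\log(s+1)\rfloor$, then as $s\to\infty$,*
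$$
\mathcal C_{\rm cod}(\mathcal N_{s,L},f)=O\!\left(\frac{\log\log s}{\log s}\right)\cdot\text{min-cut}(\mathcal N_{s,L},f). \tag{5}
$$

*Proof.* Let $C$ be a cut and let $m=|I_C|$. The cut contains the direct edges of the $m$ separated sources. It also contains either all $L$ edges from one of these sources to the relay, or all $L$ edges from the relay to $\rho$. Thus $|C|\ge L+m$. Moreover,
$$
\begin{aligned}
\log_q R_{C,f}&\le 1+\log m &&[\text{from (2) and } q\ge2]\\
&=\log(2L)+\log(m/L)\\
&\le(1+m/L)\log(2L) &&[\text{from } \log x\le x \text{ and } \log(2L)\ge1].
\end{aligned}
$$
Dividing gives (3).

Now take any $(k,n)$ solution. The vector on the direct edge of $\sigma_i$ depends only on $x^{(i)}$ and takes at most $q^n$ values. It is therefore constant on some set $A_i\subseteq\{0,1\}^k$ with
$$
|A_i|\ge 2^kq^{-n}. \tag{6}
$$
As the messages range over $A_1\times\dots\times A_s$, the input to the receiver varies only on the $L$ edges from the relay. This input determines the sum of the messages, so
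$$
\begin{aligned}
q^{nL}&\ge|A_1+\dots+A_s|\\
&\ge\Bigl(\prod_{i=1}^s(2/3)^k|A_i|\Bigr)^{\log(s+1)/s} &&[\text{from Lemma 5.1}]\\
&\ge\bigl((4/3)^kq^{-n}\bigr)^{\log(s+1)} &&[\text{from (6)}].
\end{aligned}
$$
Taking logarithms and solving for $k/n$ gives (4).

Finally, let $L=\lfloor\log(s+1)\rfloor$. The right side of (4) is then less than $5\log q$, while the right side of (3) has order $\log s/\log\log s$. This proves (5). ∎

For every $\epsilon>0$ we have $\log\log s=O((\log s)^\epsilon)$. Hence (5) gives
$$
\mathcal C_{\rm cod}(\mathcal N_{s,L},f)=O\!\left(\frac1{(\log s)^{1-\epsilon}}\right)\cdot\text{min-cut}(\mathcal N_{s,L},f),
$$
which is the full statement of [1, Theorem 4.7].

**Remark 3.2.** For $q=2$, the bound (4) is within a factor $1/\log(4/3)<2.41$ of the capacity. Indeed, each source can send $n$ message bits directly and another $\lfloor nL/\log(s+1)\rfloor$ bits to the relay, which forwards their componentwise sums. The resulting rates tend to $1+L/\log(s+1)$. Using the harder inequality (1) in place of Lemma 5.1 shows that this value is the exact capacity.

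## 4 Conclusions

The gap theorem for the arithmetic sum follows from the pigeonhole principle and one short induction. The sumset estimate can afford to lose a factor $(2/3)^k$ in the size of each set, and accepting this loss removes the difficult part of the earlier arguments.

The order in (5) is close to optimal. By [1, Theorem 3.6], every network has arithmetic-sum capacity at least $\min_C|C|/\log_q P$, where $P$ is the least prime exceeding $s(q-1)$. Since the min-cut is at most $\min_C|C|$, the gap is always $O(\log s)$. We have not determined whether other networks attain this order.

## 5 Appendix

Define the *weight* of a set $A\subseteq\{0,1\}^k$ by
$$
w(A)=(2/3)^k|A| .
$$
For $k\ge1$ and $b\in\{0,1\}$, define the *slice* $A^b=\{x\in\{0,1\}^{k-1}:(x,b)\in A\}$. Slices are weighted in dimension $k-1$, so
$$
w(A^0)+w(A^1)=\tfrac32\,w(A). \tag{7}
$$

**Lemma 5.1.** *Let $s\ge1$, $k\ge0$, and $\beta=\log(s+1)/s$. If $A_1,\dots,A_s\subseteq\{0,1\}^k$ are nonempty, then*
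$$
|A_1+\dots+A_s|\ \ge\ \Bigl(\prod_{i=1}^s w(A_i)\Bigr)^{\beta}.
$$

*Proof.* We use induction on $k$. For $k=0$, both sides equal $1$.

Let $k\ge1$. Call $A_i$ *balanced* if both of its slices have weight at least $w(A_i)/2$, and let $t$ be the number of indices $i$ for which $A_i$ is balanced. By (7), each unbalanced $A_i$ has a slice $A_i^{b_i}$ of weight at least $w(A_i)$. Fix these bits $b_i$, and let $u$ be their sum.

Given $j\in\{0,1,\dots,t\}$, put $b_i=1$ for $j$ of the balanced sets and $b_i=0$ for the other $t-j$. All the selected slices are nonempty, and
$$
\prod_{i=1}^s w\bigl(A_i^{b_i}\bigr)\ \ge\ 2^{-t}\prod_{i=1}^s w(A_i).
$$
Appending the coordinate $u+j$ maps $A_1^{b_1}+\dots+A_s^{b_s}$ injectively into $A_1+\dots+A_s$. Different values of $j$ give disjoint images. The induction hypothesis therefore yields
$$
|A_1+\dots+A_s|\ \ge\ (t+1)\,2^{-\beta t}\Bigl(\prod_{i=1}^s w(A_i)\Bigr)^{\beta}.
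$$
Since $0\le t/s\le1$, Bernoulli's inequality gives $2^{\beta t}=(1+s)^{t/s}\le1+t$, which completes the induction. ∎

**Remark 5.2.** The same proof recovers the auxiliary limit in [1, Lemma 7.1]. For $\lambda>1$, use the weight $(\lambda/(\lambda+1))^k|A|$, the balance threshold $w(A)/\lambda$, and the exponent $\beta=\log_\lambda(s+1)/s$. For $q=2$, the argument for (4) then gives
$$
\mathcal C_{\rm cod}(\mathcal N_{s,L},f)\ \le\ \frac{1+L/\log_\lambda(s+1)}{\log\bigl(2\lambda/(\lambda+1)\bigr)} .
$$
The direct edges alone achieve rate $1$. If $L=o(\log s)$, letting $s\to\infty$ and then $\lambda\to\infty$ shows that the capacity tends to $1$.
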